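# On the Optimal Excess Risk Rates of Discrete- and Continuous-Time Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep residual networks (ResNets) are often analyzed together with their continuous-time limits. Huang, Sun and Wu recently proved generalization bounds of the same order $S^{-1/2}$ in the sample size $S$ for both models and for a broad class of activation functions. In this paper, we determine for every activation function in that class how far the resulting excess risk rate can be improved in well-specified least-squares regression. If the activation function has finite Hölder exponent $r$, the best rate exponent valid in all dimensions is exactly $(2r+1)/(2r+2)$ in continuous time and exactly $1/2$ in discrete time. For ReLU, the two exponents are $3/4$ and $1/2$. They agree if and only if the activation function is infinitely differentiable. When the parameters are $\gamma$-Hölder along the depth, both models have the exponent $(2\gamma r+1)/(2\gamma r+2)$. The lower bounds apply to all estimators and use a single hidden neuron. The matching upper bounds are attained by empirical risk minimization.

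## 1. Introduction

Residual networks [12] can be trained at great depth, and a basic question is how many samples they need as the depth grows. The dynamical system viewpoint [4, 6, 9] suggests answering it by passing to a differential equation. This gives the right answer only if the discrete model and its limit are equally hard to learn.

Several upper bounds are available. E, Ma and Wang [7] controlled the Rademacher complexity of ReLU ResNets by a weighted path norm. Marion [19] covered the parameters of equations that depend linearly on Lipschitz controls, obtained metric entropy $O(1/\varepsilon)$, and treated ResNets with slowly varying layers in the same way. Related bounds were given by Bleistein and Guilloux [3] and by Hanson and Raginsky [10]. Generalization rates from a control perspective were studied in [1]. Guo [8] determined description lengths for flows of general vector fields, with exponents that grow with the dimension.

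Our starting point is the work of Huang, Sun and Wu [14]. They considered discrete-time ResNets with bounded parameters, and continuous-time ResNets whose parameters are also bounded in $\mathcal H^1$. For both, they bounded the uniform generalization gap by $O(S^{-1/2})$, independently of the depth. This order cannot be lowered, by the central limit theorem applied to one network. That obstruction, however, says nothing about the size of the hypothesis set. The gap serves to control the excess risk of the trained network, and for the square loss the excess risk can be much smaller than $S^{-1/2}$.

We determine how much smaller it can be. Our contributions are the following.

(i) We prove minimax lower bounds for every activation function considered in [14]. In the construction, one neuron with small inner weights visits many directions and stores one bit per direction in its speed.

(ii) We prove matching upper bounds through the entropy estimate $\varepsilon^{-2/(2\gamma r+1)}\log(2/\varepsilon)$. Here $r$ is the regularity of the activation function and $\gamma$ is that of the parameters in time. The optimal dimension-free exponent of the excess risk is therefore
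$$\frac{2\gamma r+1}{2\gamma r+2}.$$
The two models of [14] correspond to $\gamma=0$ and $\gamma=1$.

(iii) In state dimension $n$, we show that the continuous-time exponent for ReLU is $3/4+\Theta(1/n)$ when there are at least $n-1$ inputs. We also construct an activation function for which it equals $3/4$ already for $n=2$.

The proofs build on known ideas. Nearly orthogonal ridge functions underlie the lower bounds for shallow networks in [15, 18, 22]. Covering by random sampling goes back to Maurey [21] and was refined by Makovoz [18]. The gain of half an order from one random node per step comes from randomized solvers for differential equations [5, 13, 17]. Remark 3.8 explains what is added here.

Section 2 sets up the problem, Section 3 states the results, and Section 4 proves them. Section 5 concludes. Two auxiliary proofs are placed in the appendices.

## 2. Notations and problem formulation

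### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|_\infty$ denotes the maximum norm of a vector, the induced norm of a matrix, or the largest of these over a tuple. The norm of $L^2(Q)$ is $\|\cdot\|_Q$, the coordinate vectors are $e_i$, and $t_+=\max\{t,0\}$. The Hamming distance is denoted by $\operatorname{Ham}$.

Positive constants $c,C$ may change from line to line. They may depend on the activation function, the regularity indices and the configuration defined below. They never depend on the depth $L$, the sample size $S$ or the distribution.

### 2.2. Residual networks and their hypothesis sets

The class $\mathscr A(\mathbb R)$ of [14] consists of all nondecreasing Lipschitz functions $\psi$ with $\psi(0)=0$. Given $\psi\in\mathscr A(\mathbb R)$, acting elementwise, put
$$F(\theta,x)=\mathrm W\psi(\mathrm Vx+\mathrm b)+\mathrm c,\qquad \theta=(\mathrm V,\mathrm W,\mathrm b,\mathrm c)\in\mathbb R^{m\times n}\times\mathbb R^{n\times m}\times\mathbb R^m\times\mathbb R^n .$$
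An input $\mathrm d\in\mathbb R^{n_{\mathrm d}}$ is first mapped to $x^0=\psi(\mathrm U\mathrm d+\mathrm a)\in\mathbb R^n$. With $\tau_L=T/L$, the discrete- and continuous-time ResNets are
$$x^{l+1}=x^l+\tau_LF(\theta^l,x^l),\quad 0\le l<L, \tag{2.1}$$
$$\dot x(t)=F(\theta(t),x(t)),\quad x(0)=x^0,\quad 0\le t\le T. \tag{2.2}$$
Their outputs are $x^L$ and $x(T)$. All parameters, including $\mathrm U$ and $\mathrm a$, are bounded by $B_\Theta$ in $\|\cdot\|_\infty$. For $0<\gamma\le1$, we consider four sets of input-output maps.

- $\mathcal F^L$ consists of all networks (2.1).
- $\mathcal F^T$ consists of the networks (2.2) for which each of $\mathrm V,\mathrm W,\mathrm b,\mathrm c$ has $\mathcal H^1(0,T)$ norm at most $B_\Theta$.
- $\mathcal F^L_\gamma$ consists of the networks (2.1) with $\|\theta^l-\theta^{l'}\|_\infty\le B_\Theta(\tau_L|l-l'|)^\gamma$.
- $\mathcal F^T_\gamma$ consists of the networks (2.2) with $\|\theta(t)-\theta(t')\|_\infty\le B_\Theta|t-t'|^\gamma$.

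The first two are the hypothesis sets of [14]. We say that the four sets have *time regularity* $0$, $1$, $\gamma$ and $\gamma$, respectively.

### 2.3. The excess risk problem

As in [14], the distribution $\mathfrak D$ of the data and label $(\mathrm d,\mathrm g)$ satisfies $|\mathrm d|+|\mathrm g|\le B_{\mathfrak D}$. We call $(n_{\mathrm d},n,m,T,B_\Theta,B_{\mathfrak D})$ a *configuration*. Let $\mathfrak R(f)=\mathbb E|f(\mathrm d)-\mathrm g|^2$, and let $\hat{\mathfrak R}(f)$ be its empirical version on $S$ independent samples.

A distribution is *well specified* for $\mathcal F$ if $\mathbb E[\mathrm g\mid\mathrm d]=f^*(\mathrm d)$ for some $f^*\in\mathcal F$. The excess risk of $f$ is then $\mathfrak R(f)-\mathfrak R(f^*)=\|f-f^*\|_P^2$, where $P$ is the law of $\mathrm d$. The minimax excess risk is
$$\mathcal M_S(\mathcal F)=\inf_{\hat f}\ \sup_{\mathfrak D\text{ well specified}}\ \mathbb E\big[\mathfrak R(\hat f)-\mathfrak R(f^*)\big],$$
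where $\hat f$ ranges over all estimators.

The *optimal exponent* $\nu(\mathcal F)$ is the supremum of those $\nu$ for which $\mathcal M_S(\mathcal F)=O(S^{-\nu})$ in every configuration. The implied constant may depend on the configuration but not on $L$. In particular, $\nu(\mathcal F^L)$ and $\nu(\mathcal F^L_\gamma)$ refer to all depths at once.

An *empirical risk minimizer* is an estimator with values in $\mathcal F$ that minimizes $\hat{\mathfrak R}$ up to $1/S$. The main theorems of [14] imply that, for $\mathcal F=\mathcal F^L$ or $\mathcal F^T$, with probability at least $1-\delta$,
$$\sup_{f\in\mathcal F}\big(\mathfrak R(f)-\hat{\mathfrak R}(f)\big)\le C\sqrt{\log(4/\delta)/S}.$$
Integrating this bound and applying it to an empirical risk minimizer gives
$$\nu(\mathcal F^L)\ge\tfrac12,\qquad \nu(\mathcal F^T)\ge\tfrac12. \tag{2.3}$$

Finally, $\operatorname{Ent}(\mathcal F,\varepsilon)$ denotes the logarithm of the $\varepsilon$-covering number of $\mathcal F$ in $L^2(P)$, maximized over all probability measures $P$ on $\{|\mathrm d|\le B_{\mathfrak D}\}$. The centers need not belong to $\mathcal F$.

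## 3. Main results

The optimal exponents depend on the activation function through one number.

**Definition 3.1.** Let $r\ge1$ and $k=\lceil r\rceil-1$. We write $\psi\in\Lambda^r$ if $\psi$ is $k$ times continuously differentiable and $\psi^{(k)}$ is locally Hölder continuous with exponent $r-k\in(0,1]$. Thus $\mathscr A(\mathbb R)\subset\Lambda^1$. The *Hölder exponent* of $\psi$ is
$$r(\psi)=\sup\{r:\psi\in\Lambda^r\}\in[1,\infty].$$
For an integer $r\ge1$, we say that $\psi$ has a *corner of order $r$* if
$$\psi(u_0+t)=p(t)+a\,t_+^r+o(|t|^r)\qquad(t\to0)$$
for some point $u_0$, some $a\neq0$ and some polynomial $p$ of degree at most $r$.

**Theorem 3.2** (Optimal exponents). *Let $\psi\in\mathscr A(\mathbb R)$, $r=r(\psi)$ and $0<\gamma\le1$. If $r<\infty$, then*
$$\nu(\mathcal F^L)=\frac12,\qquad \nu(\mathcal F^T)=\frac{2r+1}{2r+2},\qquad \nu(\mathcal F^L_\gamma)=\nu(\mathcal F^T_\gamma)=\frac{2\gamma r+1}{2\gamma r+2}.$$
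*If $r=\infty$, all four exponents equal $1$.*

Table 1 evaluates the exponents for the examples listed in [14].

**Table 1.** Optimal exponents for common activation functions.

| Activation function | $r(\psi)$ | $\nu(\mathcal F^L)$ | $\nu(\mathcal F^T)$ |
|---|---|---|---|
| ReLU, nonlinear LeakyReLU, TReLU, TEReLU, soft thresholding | $1$ | $1/2$ | $3/4$ |
| ELU with scale different from $1$ | $1$ | $1/2$ | $3/4$ |
| ELU with scale $1$ | $2$ | $1/2$ | $5/6$ |
| Tanh | $\infty$ | $1$ | $1$ |

Section 4.3 derives Theorem 3.2 from the next two results, which are proved in Sections 4.1 and 4.2.

**Theorem 3.3** (Lower bound). *Let $\psi\in\mathscr A(\mathbb R)$, let $\mathcal F$ have time regularity $\gamma\in[0,1]$, and suppose that $d:=\min\{n_{\mathrm d},n-1\}\ge2$. Assume that either*

*(a) $r(\psi)<r<\infty$, or*

*(b) $\psi$ has a corner of order $r$.*

*Then, for all $m\ge1$ and $T>0$ and all sufficiently large $B_\Theta$ and $B_{\mathfrak D}$,*
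$$\mathcal M_S(\mathcal F)\ge c\,S^{-1+1/\kappa},\qquad \kappa=2\gamma r+2+\frac{4r+2}{d-1}. \tag{3.1}$$
*This holds for infinitely many $S$ in case (a) and for all large $S$ in case (b). For the discrete-time sets, it holds for every $L\ge S$.*

**Theorem 3.4** (Upper bound). *Let $\psi\in\mathscr A(\mathbb R)\cap\Lambda^r$, and let $\mathcal F$ have time regularity $\gamma\in(0,1]$. In every configuration,*
$$\operatorname{Ent}(\mathcal F,\varepsilon)\le C\varepsilon^{-2/(2\gamma r+1)}\log(2/\varepsilon),\qquad 0<\varepsilon\le1. \tag{3.2}$$
*For every well-specified distribution and $S\ge2$, every empirical risk minimizer satisfies*
$$\mathbb E\big[\mathfrak R(\hat f)-\mathfrak R(f^*)\big]\le C\Big(\frac{\log S}{S}\Big)^{\frac{2\gamma r+1}{2\gamma r+2}}. \tag{3.3}$$

**Remark 3.5.** The second inequality in (2.3) is never sharp. The first is sharp for every $\psi\notin C^\infty$. The two models already separate in moderate dimensions: for ReLU, (3.1) gives $\mathcal M_S(\mathcal F^L)\ge cS^{-(d+5)/(2d+4)}$, which is polynomially larger than the continuous-time upper bound once $d\ge5$.

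The cause is that only the continuous-time model restricts the variation of the parameters. Bounding the differences of successive layers, as proposed in [19], restores compatibility, since $\nu(\mathcal F^L_1)=\nu(\mathcal F^T_1)=\nu(\mathcal F^T)$. The last equality also shows that relaxing Lipschitz continuity to an $\mathcal H^1$ bound costs nothing in the exponent.

The bounds (3.1) and (3.3) meet as the dimension tends to infinity. For ReLU and soft thresholding, this limit is necessary, and the correction in (3.1) has the right order. The proof is in Section 4.4.

**Theorem 3.6** (Piecewise linear activation functions). *Let $\psi\in\mathscr A(\mathbb R)$ be nonlinear and piecewise linear with finitely many pieces. Let $n\ge3$ and $n_{\mathrm d}\ge n-1$, and let $B_\Theta,B_{\mathfrak D}$ be sufficiently large. For all large $S$,*
$$c\,S^{-\frac34-\frac{3}{8n-4}}\le\mathcal M_S(\mathcal F^T)\le C\Big(\frac{\log S}{S}\Big)^{\frac34+\frac1{128n+84}}.$$
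*The upper bound holds in every configuration.*

Other members of $\mathscr A(\mathbb R)$ reach the exponent $3/4$ with one input, one hidden neuron and two state coordinates.

**Example 3.7.** For each $k\ge2$, choose a prime $N_k\in(2^k,2^{k+1})$ and put $\eta_k=1/(k^2N_k)$. Let $\psi(u)=(u-1)_+$ for $u\le2$. To the right of $2$, place consecutive intervals of lengths $2/k^2$, $k\ge2$. Divide the $k$-th interval into $2N_k$ cells of length $\eta_k$, numbered from $0$. On cell $i$, give $\psi$ the slope
$$\frac12\Big(1+\Big(\frac{i}{N_k}\Big)\Big),$$
where $\big(\frac{\cdot}{N_k}\big)$ is the Legendre symbol. Extend $\psi$ by a constant beyond these intervals.

Then $\psi\in\mathscr A(\mathbb R)$. For all $n\ge2$ and $n_{\mathrm d},m\ge1$, all sufficiently large $B_\Theta,B_{\mathfrak D}$ and all large $S$,
$$\frac{c}{S^{3/4}\log S}\le\mathcal M_S(\mathcal F^T)\le C\Big(\frac{\log S}{S}\Big)^{3/4}.$$
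This is proved in Appendix A.

**Remark 3.8.** We compare these results with the closest earlier ones.

(i) Covering the parameter paths, as in [19], gives entropy of order $1/\varepsilon$. Through Lemma 4.3 below, this yields the exponent $2/3$. Estimate (3.2) covers the input-output maps directly. Its exponent cannot be lowered in all dimensions when $r=r(\psi)$, by Theorem 3.2 and Lemma 4.3.

(ii) For powers of ReLU, the value $\nu(\mathcal F^L)=1/2$ reflects the known behavior of wide shallow networks [18, 22]. Those constructions choose an outer weight freely for each ridge function, which time regularity forbids. We keep the outer weight constant, and we need no information about $\psi$ beyond its Hölder exponent.

(iii) For a field that is $\gamma$-Hölder in time, the randomized Runge–Kutta method in [17] has order $\gamma+1/2$. Our scheme has order $\gamma r+1/2$, because a cover may store iterated integrals of the parameter path as well as its point values.

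## 4. Proofs

### 4.1. Proof of Theorem 3.3

In this subsection and Appendix A, constants do not depend on $B_\Theta$ or $B_{\mathfrak D}$. We begin with a standard reduction.

**Lemma 4.1.** *Let $P$ be an input law supported in $\{|\mathrm d|\le C\}$. Let $f_\sigma\in\mathcal F$, $\sigma\in\{\pm1\}^N$, be bounded by $C$ on its support and have the same first $n-1$ coordinates. Suppose that*
$$\|f_\sigma-f_{\sigma'}\|_P^2\ge\frac{c\operatorname{Ham}(\sigma,\sigma')}{S}\ \text{ for all }\sigma,\sigma',\qquad \|f_\sigma-f_{\sigma'}\|_P^2\le\frac CS\ \text{ if }\operatorname{Ham}(\sigma,\sigma')=1. \tag{4.1}$$
*If $B_{\mathfrak D}$ is sufficiently large, then $\mathcal M_S(\mathcal F)\ge c'N/S$.*

*Proof.* Choose a constant $B_1$ with $|f_\sigma|\le B_1/2$. Let the first $n-1$ coordinates of the label equal those of $f_\sigma(\mathrm d)$. Let the last take the values $\pm B_1$, with conditional mean equal to the last coordinate of $f_\sigma(\mathrm d)$.

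Both conditional probabilities lie in $[1/4,3/4]$. Hence the Kullback–Leibler divergence between two sample laws is at most $CS\|f_\sigma-f_{\sigma'}\|_P^2$. For neighboring sign vectors, this is at most a constant $C_1$. Assouad's lemma [23, Theorem 2.12] states that every estimator $\hat\sigma$ then satisfies
$$\max_\sigma\mathbb E_\sigma\operatorname{Ham}(\hat\sigma,\sigma)\ge Ne^{-C_1}/4.$$
Given $\hat f$, let $f_{\hat\sigma}$ be a nearest member of the family. Then $\|f_{\hat\sigma}-f_\sigma\|_P\le2\|\hat f-f_\sigma\|_P$, and (4.1) gives the result. ∎

Next we locate oscillations of $\psi$. Fix an integer $q>(d+1)(2r+1)$. Choose an even $\chi\in C_c^\infty(-1,1)$ with integral $1$ and with vanishing moments of orders $1,\dots,q-1$. For any kernel, we use the notation $\chi_\eta=\eta^{-1}\chi(\cdot/\eta)$.

Put $\Psi=c_0(\chi_{1/2}-\chi)$, with $c_0>0$ so small that $|\Psi|\le1/2$. Then $\Psi$ is even and nonzero, and its moments of orders $0,\dots,q-1$ vanish. Consequently $\Psi=\Xi^{(q)}$ for some $\Xi\in C_c^\infty(-1,1)$.

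**Lemma 4.2.** *There are points $u=u(\eta)$ with $|u|\le C$ such that*
$$\int_{-1}^1\big|(\psi*\Psi_\eta)(u+\eta s)\big|^2\,ds\ge c\,\eta^{2r}. \tag{4.2}$$
*This holds along a sequence $\eta\to0$ in case (a), and for all small $\eta$ in case (b).*

*Proof.* In case (a), we use a standard Littlewood–Paley argument. If the claim fails, then on every compact interval $J$ the integral is at most $\eta^{2r}$ for all $u\in J$ and all small $\eta$. Telescoping gives, locally uniformly,
$$\psi=\psi*\chi*\chi+\sum_{\eta=2^{-j},\ j\ge0}g_\eta,\qquad g_\eta:=c_0^{-1}(\psi*\Psi_\eta)*(\chi_{\eta/2}+\chi_\eta).$$
Differentiating the last factor and applying the Cauchy–Schwarz inequality, we obtain $\sup_J|g_\eta^{(i)}|\le C_i\eta^{r-i}$ for every $i\ge0$ and small $\eta$. For $1\le r_1<r$, the $\Lambda^{r_1}$ norm of $g_\eta$ on $J$ is therefore $O(\eta^{r-r_1})$. These norms are summable, so $\psi\in\Lambda^{r_1}$ for all such $r_1$. This contradicts $r>r(\psi)$.

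In case (b), the vanishing moments remove the polynomial part of the corner. Uniformly for $|s|\le1$,
$$\eta^{-r}(\psi*\Psi_\eta)(u_0+\eta s)\longrightarrow a\int(s+\beta)_+^r\,\Psi(\beta)\,d\beta .$$
The derivative of order $r+1$ of the limit is $a\,r!\,\Psi(s)$. Hence the limit is not identically zero on $[-1,1]$. ∎

*Proof of Theorem 3.3.* Take a small $\eta$ and a point $u$ satisfying (4.2). Set
$$K=\big\lfloor\eta^{-1/(\gamma(d-1)+2)}\big\rfloor,\qquad N=K^{d-1},\qquad\rho=K^2\eta .$$
Then $\eta\le\rho\le N^{-\gamma}$ and $\eta\asymp N^{-\gamma}K^{-2}$. Let $\omega_1,\dots,\omega_N$ enumerate $\{1\}\times\{1/K,2/K,\dots,1\}^{d-1}$. The proof has four steps.

**Step 1. The input law.** Fix a probability density $\pi\in C_c^\infty(\mathbb R^d)$ that is positive on $[-d,d]^d$, and let $X$ have density $\pi$. Since $\psi$ is continuous and nonconstant, there are $x_*\in\mathbb R$, $\varsigma>0$ and a compact interval $J$ such that $x_*+\varsigma X_i\in\psi(J)$ for every $i$.

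For $i\le d$, let $\mathrm d_i$ be the smallest point of $J$ with $\psi(\mathrm d_i)=x_*+\varsigma X_i$. Set the other inputs to zero. Let $\mathrm a=0$ and $\mathrm U_{ii}=1$ for $i\le d$, with all other entries of $\mathrm U$ zero. Then $x_i^0=x_*+\varsigma X_i$ for $i\le d$, and $x^0_n=0$.

Take $\mathrm c=0$ and $\mathrm W=e_ne_1^\top$. We use only the first hidden neuron, and connect it only to the first $d$ state coordinates. These coordinates do not move. Hence the pre-activation $z(t,X)$ of this neuron can be any affine function of $X$, and
$$x_n(T)=\int_0^T\psi(z(t,X))\,dt. \tag{4.3}$$

**Step 2. The parameter path.** Let $\lambda\in[-1,1]^N$. Divide $[0,T]$ into $N$ stages of length $\Delta=T/N$. During stage $j$, put
$$z(t,X)=u+\rho\,\alpha(t)\,\omega_j\cdot X+\eta\,\beta(t).$$
The stage has three parts.

- During the first third, $(\alpha,\beta)$ moves linearly from $(0,0)$ to $(1,-1)$.
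- During the second third, $\alpha=1$, and $\beta$ increases from $-1$ to $1$ according to $dt=\frac\Delta6(1+\lambda_j\Psi(\beta))\,d\beta$.
- During the last third, $(\alpha,\beta)$ returns linearly to $(0,0)$.

The second part takes exactly $\Delta/3$, because $\int\Psi=0$. By (4.3),
$$x_n(T)=f_0(X)+\frac{T}{6N}\sum_{j=1}^N\lambda_j\varphi_j(X), \tag{4.4}$$
where $f_0$ does not depend on $\lambda$, and
$$\varphi_j(X)=\varphi(\omega_j\cdot X),\qquad\varphi(s)=(\psi*\Psi_\eta)(u+\rho s).$$

The parameter path is continuous and bounded by $C$. Its oscillation is at most $C\rho$, and its speed is at most $C\rho N$. Thus
$$\|\theta(t)-\theta(t')\|_\infty\le C\rho\min\{1,N|t-t'|\}\le C|t-t'|^\gamma .$$
For $\gamma=1$, its $\mathcal H^1$ norm is bounded as well. The path and its samples $\theta^l=\theta(l\tau_L)$ are therefore admissible once $B_\Theta$ is large.

**Step 3. Near orthogonality.** Norms and inner products in this step and the next are those of $L^2(\pi)$. The density of $\omega_j\cdot X$ is bounded below on $[-1,1]$, uniformly in $j$ and $K$. By (4.2),
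$$\|\varphi_j\|^2\ge c\int_{|s|\le K^{-2}}\varphi(s)^2\,ds\ge c_1^2K^{-2}\eta^{2r} \tag{4.5}$$
for a constant $c_1>0$.

Put $\zeta(s)=\int\psi(u+\rho s+\eta\beta)\,\Xi(\beta)\,d\beta$. Then $\zeta^{(q)}=(-K^2)^q\varphi$. Both $\zeta$ and $\varphi$ are bounded by $C$ at all arguments that occur.

For $i\ne j$, choose a coordinate $k\ge2$ with $|\omega_{i,k}-\omega_{j,k}|\ge1/K$, and let
$$v=\frac{e_k-\omega_{j,k}\,e_1}{\omega_{i,k}-\omega_{j,k}}.$$
Then $v\cdot\omega_i=1$, $v\cdot\omega_j=0$ and $|v|\le2K$. Integrating by parts $q$ times in the direction $v$ gives
$$|\langle\varphi_i,\varphi_j\rangle|=K^{-2q}\Big|\int\zeta(\omega_i\cdot X)\,\varphi_j(X)\,\partial_v^q\pi(X)\,dX\Big|\le CK^{-q}.$$

Consider the Gram matrix of the functions $\varphi_j/\|\varphi_j\|$. Since $\eta\ge cK^{-d-1}$, the absolute values of the off-diagonal entries in each row sum to at most
$$CNK^{2-q}\eta^{-2r}\le CK^{(d+1)(2r+1)-q}.$$
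This tends to zero with $\eta$. For small $\eta$, all eigenvalues of the Gram matrix therefore lie in $[1/2,3/2]$.

**Step 4. The risk bound.** Let $S\ge S_\eta:=(NK\eta^{-r})^2$. For $\sigma\in\{\pm1\}^N$, choose
$$\lambda_j=\frac{c_1N\sigma_j}{\|\varphi_j\|\sqrt S}.$$
By (4.5), $|\lambda_j|\le1$. The output (4.4) becomes
$$f_0+\frac{c_1T}{6\sqrt S}\sum_j\sigma_j\frac{\varphi_j}{\|\varphi_j\|},$$
and Step 3 gives (4.1).

For the sampled network with $L\ge S$, the integral (4.3) is replaced by its left Riemann sum. The integrand is $CN$-Lipschitz in $t$, so the output changes uniformly by at most
$$CN/L\le C\eta^rK^{-1}S^{-1/2}.$$
For small $\eta$, this preserves (4.1) with adjusted constants.

In all cases, Lemma 4.1 gives $\mathcal M_S(\mathcal F)\ge cN/S$. Moreover,
$$S_\eta\asymp N^{2\gamma r+2}K^{4r+2}=N^\kappa.$$
In case (a), take $S=\lceil S_\eta\rceil$. In case (b), note that $S_\eta$ is comparable to a fixed negative power of $\eta$, so for each large $S$ we can choose $\eta$ with $cS\le S_\eta\le S$. This proves (3.1). ∎

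### 4.2. Proof of Theorem 3.4

The passage from entropy to excess risk is standard. A proof for vector-valued outputs is included in Appendix B.

**Lemma 4.3.** *Let $\mathcal F$ be uniformly bounded and let $0<p<2$. Suppose that $\operatorname{Ent}(\mathcal F,\varepsilon)\le C\varepsilon^{-p}\log(2/\varepsilon)$ for $0<\varepsilon\le1$. For well-specified distributions and $S\ge2$, every empirical risk minimizer has expected excess risk at most $C(\log S/S)^{2/(2+p)}$.*

We treat both time settings through the equation
$$x(t)=x^0+\int_{[0,t)}F(\theta(s),x(s))\,\mu(ds).$$
In continuous time, $\mu$ is Lebesgue measure. In discrete time, $\mu$ has mass $\tau_L$ at each point $l\tau_L$, $0\le l<L$, and $\theta(l\tau_L)=\theta^l$. By Grönwall's inequality, all states lie in a closed Euclidean ball $\mathbb B$ independent of $L$.

Fix an integer $K\ge2$ and put $h=1/K$. In discrete time, assume for now that $L\ge K$. We divide $[0,T)$ into $K$ blocks $I=[t_0,t_1)$ such that
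$$0<\mu(I)\le Ch,\qquad|\theta(t)-\theta(t')|\le Ch^\gamma\quad(t,t'\in I\cap\operatorname{supp}\mu). \tag{4.6}$$
For the Hölder sets, use equal blocks. For $\mathcal F^T$, use equal increments of $t+\int_0^t|\dot\theta|$. The Cauchy–Schwarz inequality then gives the stronger property
$$|I|+\int_I|\dot\theta|\,dt\le Ch. \tag{4.7}$$

A *block map* $\Phi:\mathbb B\to\mathbb R^n$ sends a state at time $t_0$ to the state at time $t_1$, for some admissible parameter path and one of its blocks. Every block map is $(1+Ch)$-Lipschitz. The next lemma shows that nearly unbiased errors in the block maps accumulate only in mean square.

**Lemma 4.4.** *Let $0<\varepsilon\le1$. Suppose that for each probability measure $Q$ on $\mathbb B$ there is a set $\mathcal C(Q)$ of at most $e^b$ Borel maps with the following property. For every block map $\Phi$, some random element $\hat\Phi$ of $\mathcal C(Q)$ satisfies*
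$$\|\mathbb E\hat\Phi-\Phi\|_Q\le C\varepsilon h,\qquad\mathbb E\|\hat\Phi-\Phi\|_Q^2\le C\varepsilon^2h. \tag{4.8}$$
*Then $\operatorname{Ent}(\mathcal F,C\varepsilon)\le Kb+C\log(2/\varepsilon)$.*

*Proof.* Fix an input law $P$. Consider a network with block maps $\Phi_1,\dots,\Phi_K$, and let $X_0,\dots,X_K$ be its states at the block boundaries, viewed as functions of the input. Let $\Pi$ be the projection onto $\mathbb B$. Rounding $\mathrm U$ and $\mathrm a$ to a grid of mesh $\varepsilon$ and applying $\Pi$ gives $\hat X_0$ with $\|\hat X_0-X_0\|_P\le C\varepsilon$.

Suppose that $\hat X_{j-1}$ has been chosen, and let $Q$ be its law under $P$. Take the random $\hat\Phi\in\mathcal C(Q)$ associated with $\Phi_j$, and put
$$Y=\Phi_j(\hat X_{j-1})-\Phi_j(X_{j-1}),\qquad\xi=(\hat\Phi-\Phi_j)(\hat X_{j-1}).$$
The function $Y$ does not depend on the random choice of $\hat\Phi$. Since $\Pi$ is a contraction that fixes $X_j$,
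$$\begin{aligned}\mathbb E\|\Pi\hat\Phi(\hat X_{j-1})-X_j\|_P^2&\le\|Y\|_P^2+2\|Y\|_P\|\mathbb E\xi\|_P+\mathbb E\|\xi\|_P^2\\&\le(1+Ch)\|\hat X_{j-1}-X_{j-1}\|_P^2+C\varepsilon^2h.\end{aligned}$$
Choose a realization that satisfies this bound, and set $\hat X_j=\Pi\hat\Phi(\hat X_{j-1})$. After $K$ steps, $\|\hat X_K-X_K\|_P\le C\varepsilon$.

There are at most $(2/\varepsilon)^C$ possibilities for $\hat X_0$. At each later step, $Q$ is determined by $P$ and the earlier choices, so there are at most $e^b$ possibilities. ∎

*Proof of Theorem 3.4.* Put $\varepsilon=h^{\gamma r+1/2}$ and $k=\lceil r\rceil-1$. We verify (4.8) with $b=C\log K$ in three steps.

**Step 1. A predictor described by finitely many numbers.** Fix a block $I$ and its block map $\Phi$. Choose $\bar\theta$ from a fixed grid of mesh $h$ so that $|\theta(t)-\bar\theta|\le Ch^\gamma$ on the block. For $x\in\mathbb B$, let $x(t)$ be the trajectory with $x(t_0)=x$.

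Let $P_x$ be the Taylor polynomial of degree $k$ of $F$, in both arguments, at $(\bar\theta,x)$. Its coefficient vector $\mathcal J(x)$ is bounded and depends only on $\bar\theta$ and $x$. Since $\psi\in\Lambda^r$,
$$|F(\theta(t),y)-P_x(\theta(t),y)|\le Ch^{\gamma r}\qquad\text{whenever }|y-x|\le Ch. \tag{4.9}$$
Define Picard iterates by $y_0(t)=x$ and
$$y_{i+1}(t)=x+\int_{[t_0,t)}P_x(\theta(s),y_i(s))\,\mu(ds),\qquad0\le i\le k.$$

Induction on $i$ gives two facts. First, $|y_i(t)-x|\le Ch$. Second, $y_i(t)-x$ is a vector-valued polynomial in $\mathcal J(x)$ with degree and coefficients bounded by $C$. These coefficients depend on $t$ and on the parameter path, but not on $x$. Indeed, every term of $P_x(\theta,y)$ is an entry of $\mathcal J(x)$ times a monomial in $\theta-\bar\theta$ and $y-x$, and integration acts only on the coefficients.

Let $E_i=\sup_{t\in I}|y_i(t)-x(t)|$. We have $E_0\le Ch$. By (4.9) and the Lipschitz continuity of $F$ in the state,
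$$E_{i+1}\le Ch(E_i+h^{\gamma r}).$$
Thus $y:=y_{k+1}$ satisfies
$$\sup_{t\in I}|y(t)-x(t)|\le C(h^{k+2}+h^{\gamma r+1})\le Ch^{\gamma r+1}. \tag{4.10}$$

**Step 2. A random correction.** Draw $\tau\in I$ with law $\mu|_I/\mu(I)$, using the same $\tau$ for all $x$. Put
$$\tilde\Phi(x)=x+\int_IP_x(\theta(s),y(s))\,\mu(ds)+\mu(I)\,(F-P_x)(\theta(\tau),y(\tau)).$$
Its expectation is $x+\int_IF(\theta(s),y(s))\,\mu(ds)$. By (4.6), (4.9) and (4.10), uniformly on $\mathbb B$,
$$|\mathbb E\tilde\Phi-\Phi|\le Ch^{\gamma r+2},\qquad|\tilde\Phi-\Phi|\le Ch^{\gamma r+1}. \tag{4.11}$$
These bounds imply (4.8).

**Step 3. Counting.** By Step 1, every realization has the form
$$\tilde\Phi(x)=x+R_1(\mathcal J(x))+w\,F\big(\theta',\,x+R_2(\mathcal J(x))\big),$$
where $R_1,R_2$ are polynomials of bounded degree. Once $\bar\theta$ is fixed, this map is specified by $w$, $\theta'$ and the coefficients of $R_1,R_2$. These are at most $C$ bounded real numbers. The map is Lipschitz in them, uniformly on $\mathbb B$.

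Rounding these numbers to a grid of mesh $h^{r+2}$ preserves (4.11). Including the choice of $\bar\theta$, at most $K^C$ maps result. Lemma 4.4 now gives
$$\operatorname{Ent}\big(\mathcal F,CK^{-\gamma r-1/2}\big)\le CK\log K. \tag{4.12}$$

If $L<K$ in discrete time, round all $O(L)$ scalar parameters to a grid of mesh $\varepsilon$. By Grönwall's inequality, the output changes by at most $C\varepsilon$, so (4.12) holds in this case too.

Estimate (3.2) follows from (4.12). Lemma 4.3 with $p=2/(2\gamma r+1)$ then gives (3.3). ∎

### 4.3. Proof of Theorem 3.2

Suppose first that $r(\psi)<\infty$, and let $\mathcal F$ have time regularity $\gamma\in[0,1]$. Theorem 3.3(a) gives $\nu(\mathcal F)\le1-1/\kappa$ for every $r>r(\psi)$ and every $d\ge2$. Letting $d\to\infty$ and $r\downarrow r(\psi)$ yields
$$\nu(\mathcal F)\le\frac{2\gamma r(\psi)+1}{2\gamma r(\psi)+2}.$$
For $\gamma=0$, the reverse inequality is (2.3). For $\gamma>0$, it follows from Theorem 3.4, with $r=1$ if $r(\psi)=1$ and with $r\uparrow r(\psi)$ otherwise.

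Now let $r(\psi)=\infty$. Theorem 3.4 gives $\nu(\mathcal F)\ge1$ whenever $\gamma>0$. For $\mathcal F^L$, differentiate (2.1) $i$ times with respect to the input. Once the derivatives of lower order are bounded, the chain rule gives
$$|D^ix^{l+1}|\le(1+C\tau_L)|D^ix^l|+C_i\tau_L.$$
By induction and Grönwall's inequality, $\mathcal F^L$ is bounded in $C^i$ on the input ball, uniformly in $L$, for every $i$. A bounded subset of $C^i$ on a ball in $\mathbb R^{n_{\mathrm d}}$ has entropy $O(\varepsilon^{-n_{\mathrm d}/i})$ in the uniform norm [16]. Lemma 4.3 with $i\to\infty$ gives $\nu(\mathcal F^L)\ge1$.

Finally, all four exponents are at most $1$. To see this, apply Lemma 4.1 with $N=1$ to the two networks whose only nonzero parameter is $\mathrm c=\pm S^{-1/2}e_n$. ∎

### 4.4. Proof of Theorem 3.6

The lower bound is Theorem 3.3(b) with $r=\gamma=1$ and $d=n-1$. For the upper bound, use the blocks (4.7) and set
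$$D=2n+1,\qquad M=\lceil K^{D/(3D+1)}\rceil\le K,\qquad\varepsilon=h^2.$$
Fix a probability measure $Q$ on $\mathbb B$. We verify (4.8) with $b=CM\log K$.

We use Haussler's theorem [11]. It states that, for every probability measure and $0<\delta\le1$, a class of sets of VC dimension $D$ has a $\delta$-net of size at most $C_D\delta^{-D}$ with respect to the measure of the symmetric difference. The half-spaces $\{Z\in\mathbb R^D:u\cdot Z>0\}$ form such a class.

**Step 1. Reduction to half-spaces.** The function $\psi$ is a finite linear combination of positive parts of affine functions. Hence
$$F(\theta(t),y)=\sum_{i\le C}w_i(t)\big(v_i(t)\cdot y+b_i(t)\big)_+,$$
where $w_i,v_i,b_i$ are fixed affine functions of $\theta(t)$.

Choose $\bar\theta$ as in Section 4.2. The Euler predictor $x+(t-t_0)F(\bar\theta,x)$ differs from $x(t)$ by at most $Ch^2$ on the block. Define
$$Z=Z(x)=(x,F(\bar\theta,x),1)\in\mathbb R^D,\qquad u_i(t)=\big(v_i(t),(t-t_0)v_i(t),b_i(t)\big).$$
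Then, uniformly on $\mathbb B$,
$$\Phi(x)=x+\sum_i\int_Iw_i(t)\,(u_i(t)\cdot Z)_+\,dt+O(h^3). \tag{4.13}$$

Consider one term and omit its index. Put $G(t)=w(t)(u(t)\cdot Z)_+$ and $H_t=\{Z:u(t)\cdot Z>0\}$. For each $Z$, the function $G$ is absolutely continuous, and
$$G'(t)=(wu^\top)'(t)\,Z\,\mathbf 1_{H_t}(Z)\quad\text{for almost every }t.$$
By (4.7), $\int_I|(wu^\top)'|\,dt\le Ch$.

Divide $I$ into $M$ equal intervals $[s_j,s_{j+1})$. On each, let $A(t)=(s_{j+1}-t)(wu^\top)'(t)$. Integration by parts gives
$$\int_IG\,dt=\frac{|I|}M\sum_jG(s_j)+\int_IA(t)Z\,\mathbf 1_{H_t}(Z)\,dt,\qquad\Gamma:=\int_I|A(t)|\,dt\le\frac{Ch^2}M. \tag{4.14}$$

**Step 2. Sampling with reduced variance.** We follow Makovoz's idea [18]. Take an $M^{-1/D}$-net of at most $CM$ half-spaces for the law of $Z$ under $Q$. Let $H_t'$ be its first member within this distance of $H_t$. In (4.14), write
$$\mathbf 1_{H_t}=\mathbf 1_{H'_t}+(\mathbf 1_{H_t}-\mathbf 1_{H'_t}).$$
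The first part integrates to a sum of at most $CM$ terms of the form $AZ\mathbf 1_H(Z)$, with constant matrices $A$. We keep this part exactly.

If $\Gamma=0$, the second part vanishes. Otherwise, replace its integral by the average of $M$ independent copies of
$$\Gamma\frac{A(\tau)}{|A(\tau)|}\,Z\,(\mathbf 1_{H_\tau}-\mathbf 1_{H'_\tau})(Z),$$
where $\tau$ has density $|A|/\Gamma$. This replacement is unbiased, and its mean square error in $L^2(Q)$ is at most
$$C\Gamma^2M^{-1-1/D}\le Ch^4M^{-3-1/D}\le Ch^5.$$
Together with (4.13), this gives a random map with bias at most $Ch^3$ and mean square error at most $Ch^5$. These are the bounds (4.8).

**Step 3. Counting.** Every realization has the form
$$x+\sum_{j\le CM}A_jZ\,\mathbf 1_{H_j}(Z)$$
with bounded matrices $A_j$ and half-spaces $H_j$. Round the matrices to a grid of mesh $h^4$. Replace each half-space by a nearest member of an $h^8$-net that is fixed once $Q$ and $\bar\theta$ are given. The change in $L^2(Q)$ is at most $CMh^4\le Ch^3$, so (4.8) is preserved. At most $K^{CM}$ maps remain.

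Lemma 4.4 gives
$$\operatorname{Ent}(\mathcal F^T,CK^{-2})\le CK^{(4D+1)/(3D+1)}\log K.$$
Thus Lemma 4.3 applies with $p=(8n+5)/(12n+8)$, and
$$\frac2{2+p}=\frac34+\frac1{128n+84}.\qquad∎$$

## 5. Conclusion

For every activation function in $\mathscr A(\mathbb R)$, we have determined the best dimension-free excess risk exponents of the discrete- and continuous-time ResNets of [14]. The exponent $1/2$ can always be improved in continuous time, and it can be improved in discrete time only for infinitely differentiable activation functions. A common Hölder condition on the parameters gives the two models the same exponent.

These results concern the square loss and well-specified distributions, and their constants depend on the dimensions. For ReLU in a given dimension, Theorem 3.6 identifies the order of the correction to $3/4$, but its exact value remains open.

## Appendix A. Proof of Example 3.7

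All slopes of $\psi$ lie in $[0,1]$, so $\psi\in\mathscr A(\mathbb R)$. The upper bound is Theorem 3.4 with $r=\gamma=1$.

For the lower bound, fix $k$ and write $N=N_k$ and $\eta=\eta_k$. Let $u\in[2,4]$ be the left endpoint of the $k$-th interval, and let $s_i$ be the slope on its $i$-th cell. Let the first input be $1+i\eta$, with $i$ uniform on $\{0,\dots,N-1\}$, and set the other inputs to zero. Choose the first layer so that $x^0=i\eta\,e_1$. As in (4.3), one hidden neuron produces
$$x_n(T)=\int_0^T\psi(i\eta+b(t))\,dt.$$

Let $\lambda\in[-1,1]^N$ and $\Delta=T/N$. During stage $j=0,\dots,N-1$, the bias first stays at $u+j\eta$ for time $(1-\lambda_j)\Delta/3$. It then moves linearly to $u+(j+1)\eta$ in time $\Delta/3$, and stays there for time $(1+\lambda_j)\Delta/3$. This path is bounded and has speed at most $3/T$, so it is admissible for large $B_\Theta$. The output is
$$f_0(i)+\frac{T}{3k^2N^2}\sum_{j=0}^{N-1}\lambda_js_{i+j},$$
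with $f_0$ independent of $\lambda$.

We now use the orthogonality of quadratic residues, as in Paley's construction [20]. Up to a permutation of its columns, $(s_{i+j})_{0\le i,j<N}$ is a circulant matrix. A nontrivial quadratic Gauss sum has modulus $\sqrt N$, so the singular values are $N/2$ and $\sqrt N/2$. Therefore
$$\frac1N\sum_i\Big(\sum_j\lambda_js_{i+j}\Big)^2\ge\frac{|\lambda|^2}4\qquad(\lambda\in\mathbb R^N).$$
Also $0\le s_{i+j}\le1$. If $S\ge k^4N^4$, the choice $\lambda_j=\sigma_jk^2N^2/\sqrt S$ thus satisfies (4.1), and Lemma 4.1 gives $\mathcal M_S(\mathcal F^T)\ge cN/S$.

Take the largest $k$ with $k^4N_k^4\le S$. Since $N_{k+1}\le4N_k$ and $k\le\log_2S$, we have $N_k\ge cS^{1/4}/\log S$. ∎

## Appendix B. Proof of Lemma 4.3

It suffices to consider large $S$. Let $\mathcal G$ consist of the functions
$$G_f(\mathrm d,\mathrm g)=c_0\big(|f(\mathrm d)-\mathrm g|^2-|f^*(\mathrm d)-\mathrm g|^2\big),\qquad f\in\mathcal F.$$
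Choose $c_0>0$ so that $|G_f|\le1$ and $|G_f-G_{f'}|\le|f-f'|$ pointwise. Then $0\in\mathcal G$, and $\mathbb EG^2\le c_0^{-1}\mathbb EG$ on $\mathcal G$.

Put $p'=p+1/\log S$, which stays bounded away from $2$. Since $\log(2/\varepsilon)\le C(\log S)\,\varepsilon^{-1/\log S}$, the empirical $L^2$ entropy of $\mathcal G$ is at most $C(\log S)\,\varepsilon^{-p'}$.

Let $\mathbb E_S$ denote the sample mean. With independent Rademacher signs $\epsilon_s$, define
$$A(\varrho)=\mathbb E\sup_{G\in\mathcal G:\ \mathbb EG^2\le\varrho}\ \frac1S\sum_{s=1}^S\epsilon_sG(\mathrm d_s,\mathrm g_s).$$
Symmetrization and contraction bound the expected supremum of $\mathbb E_SG^2$ over the same set by $\varrho+4A(\varrho)$. Dudley's entropy integral and Jensen's inequality then give
$$A(\varrho)\le C\sqrt{\frac{\log S}S}\,\big(\varrho+4A(\varrho)\big)^{1/2-p'/4}.$$
Set $\varrho_0=(\log S/S)^{2/(2+p')}$. Considering the cases $A(\varrho)\le\varrho$ and $A(\varrho)>\varrho$ separately, we obtain
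$$A(\varrho)\le C\sqrt{\varrho_0\varrho}\qquad(\varrho\ge\varrho_0). \tag{B.1}$$

By [2, Theorem 3.3], if a class satisfies $|G|\le1$, $\mathbb EG^2\le C\,\mathbb EG$ and (B.1), then for each $t>0$, with probability at least $1-e^{-t}$,
$$\mathbb EG\le2\,\mathbb E_SG+C(\varrho_0+t/S)\qquad\text{for all }G\in\mathcal G.$$
An empirical risk minimizer has $\mathbb E_SG_{\hat f}\le c_0/S$. Integrating over $t$ and using $\varrho_0\le C(\log S/S)^{2/(2+p)}$ proves the lemma. ∎
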